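# Optimal Slicing, Fusion and Ordering of Data-Parallel DNN Gradients on One Channel in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed training of deep neural networks (DNNs) hides communication behind computation by slicing large tensors, fusing small ones, and reordering the resulting messages. Known optimality guarantees either ignore message overhead or withhold some of these freedoms. We solve the joint problem for one channel on which a message takes a startup time plus a time proportional to its size. We assume divisible tensors, known running times, and a fixed operator order. There are three main results: i) For data-parallel training on any computation graph, a schedule of minimum iteration time can be computed in polynomial time, although forbidding either slicing or fusion makes the problem NP-hard even for layered DNNs; ii) When $N$ tensors are produced and consumed at arbitrary points of the iteration, $O(N^7)$ arithmetic operations decide whether all communication can be hidden; iii) In that general setting, minimizing the exposed communication time is NP-hard but admits a fully polynomial-time approximation scheme (FPTAS).

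## I. Introduction

To divide workers and parameter servers (PSs) among DNN jobs, a cluster scheduler must know how fast each job can run. Yu, Wu, Ji and Liu [1] made this speed depend explicitly on the layers of the DNN. They derived iteration times for three communication mechanisms (sequential, wait-free and priority-based) and built a resource scheduler on these formulas. This raises a more basic question: *what is the fastest iteration over all mechanisms, and can it be found efficiently?*

The difficulty comes from the startup time of a message. Slicing lets urgent data overtake other data, but every slice pays a startup. Fusion saves startups, but a fused message waits for its last ingredient and delivers nothing until it ends. The grouping is combinatorial, the cut points are continuous, and a message may have to end at a moment when no tensor is produced or needed. Existing systems therefore restrict the problem or tune it by search.

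We show that the unrestricted data-parallel problem is tractable. All results assume one channel with affine message times, divisible tensors, and a known, fixed operator sequence.

- **Arbitrary dependencies.** We decide in $O(N^7)$ operations whether a job can run without ever waiting for communication (Theorem 6). The algorithm can also choose which tensors to drop or compress, in time polynomial in an integer penalty budget. It rests on a *spine decomposition*, which confines the continuous cut points to independent subproblems.

- **Optimal training speed.** For data-parallel jobs on any computation graph, we compute an exactly optimal schedule in polynomial time (Theorem 7). For layered DNNs, each target iteration time can be tested in $O(N^2\log N)$ operations (Theorem 9).

- **The limits of tractability.** For general jobs, we give an FPTAS for the exposed communication time itself, which may be a tiny part of the iteration (Theorem 8). Exact minimization is NP-hard there. It is also NP-hard for layered DNNs once slicing or fusion is forbidden (Theorem 10).

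Section II discusses earlier work and Section III sets up the model. Section IV develops the algorithms, analyzes them, and applies them to the resource scheduling problem of [1]. Section V works through an example, and Section VI concludes.

## II. Related Work

Poseidon [2] overlaps communication with backward propagation (BP). P3 [3], ByteScheduler [4] and TicTac [5] also overlap it with forward propagation (FP). ByteScheduler proves priority scheduling optimal for layered DNNs when slicing is free, and tunes the slice size otherwise. PACE [6] optimizes the preemptive schedule of given tensors and selects fusions by a separate dynamic program. DynaComm [7] groups consecutive whole layers. Other systems use greedy rules [8], [9] or search [10], [11].

In machine scheduling, hiding all communication means feasibly scheduling *splittable* jobs with release times and deadlines in serial batches. With zero startup, earliest-deadline-first solves this problem [12], and Lawler [13] solved the weighted admission version in pseudo-polynomial time. Without splitting, the problem is strongly NP-hard [14], and its parameterized complexity is studied in [15]. It is also strongly NP-hard when every piece of every job pays its own setup [16]. Batches of splittable jobs arise again in chunked prefill for language models, where [17] maximizes the chunk of a single step. We know of no earlier polynomial algorithm for general time windows with both splitting and shared startups.

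The closest work is MG-WFBP [18], which optimizes fusion under the same affine cost. Our setting is broader in three ways: 1) MG-WFBP merges consecutive whole layers in BP order, while we allow any slicing, grouping and order; 2) its FP waits for all communication, while ours overlaps with it; and 3) it treats a chain of layers, while we treat arbitrary dependencies.

We borrow two ideas from scheduling theory. Removing the job with the latest deadline in an interval dynamic program follows Baptiste [19], who solved serial batching for equal job sizes. Storing a time as the value of a table, rather than as an index, follows [13], [20].

## III. System Model and Problem Formulation

### A. General Problem Formulation

The workers of a job are identical and synchronous, so one timeline describes an iteration. A fixed sequence of operators runs one at a time, without preemption. Their durations are positive and sum to $C$. The *position* of the job is the amount of computation completed so far.

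There are $N$ tensors. Tensor $j$ is produced by an operator that ends at position $a_j$. It is consumed by a later operator that starts at position $d_j\ge a_j$. Its size $g_j$ is measured in transmission time. Up to translation, any family of *windows* $[a_j,d_j]$ can occur. All data are rational, and we number the tensors so that $d_1\le\dots\le d_N$.

A *message* contains arbitrary portions of any tensors. A message of total size $g$ occupies the channel for $\alpha+g$ consecutive time units, where $\alpha\ge0$ is the startup time. It represents one all-reduce, or one push together with its pull. A *schedule* obeys three rules:

1. Messages do not overlap.
2. A message starts only after all its contents are produced, and delivers them when it ends.
3. An operator starts only after the tensors it consumes are fully delivered.

If the last operator ends at time $C+Z$, we call $Z$ the *exposed time*. We write $Z^*$ for its minimum.

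A job is *data-parallel* if all windows share a position. This holds for gradient synchronization on any computation graph when an iteration is read as one BP followed by the next FP. Consecutive iterations are then independent, so $1/(C+Z^*)$ is the optimal training speed.

A *layered* job is the special case considered in [1]. If layer $j$ has BP time $b_j$ and FP time $f_j$, and the origin is placed at the end of BP, then
$$a_j=-\sum_{i<j}b_i,\qquad d_j=\sum_{i<j}f_i .$$

We also allow each tensor a finite menu of *options* $(g,\kappa)$, with size $g\ge0$ and penalty $\kappa\ge0$. One option is chosen per tensor, and size zero means that the tensor is dropped. Let $\bar N$ be the total number of options and $P$ the total chosen penalty. The basic problem has *fixed sizes*: each tensor has one option, with positive size and zero penalty.

### B. Describing Schedules by Positions

The numbers $a_j$ and $d_j$ are called *events*. We add two sentinel events, one below and one above all others.

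A *plan* is a sequence of messages $(s_m,e_m,z_m)$, $m=1,\dots,M$, such that
$$s_1\le e_1\le s_2\le\dots\le e_M,\qquad z_m\ge0,\qquad c_m:=e_m-s_m+z_m-\alpha\ge0 .$$
Message $m$ runs from position $s_m$ to position $e_m$. Its *stall* $z_m$ is the time the worker waits during the message, and $c_m$ is its *capacity*.

Tensor $j$ *fits* message $m$ if $[s_m,e_m]\subseteq[a_j,d_j]$. The messages that a tensor fits are consecutive. A plan *serves* a set of tensors if their chosen sizes can be distributed over messages they fit, within the capacities. A plan is *regular* if $[s_m,e_m]$ contains an event whenever $z_m>0$.

**Lemma 1 (Plans and schedules).** *A plan that serves all tensors with total stall $Z$ yields a schedule with exposed time at most $Z$. A schedule with exposed time $Z$ yields a regular plan that serves all tensors with at most $2N$ messages and total stall at most $Z$.*

*Proof.* Given a plan, let $Z_m=z_1+\dots+z_m$. Send message $m$ within the time interval $[s_m+Z_{m-1},\,e_m+Z_m]$, which has length $\alpha+c_m$. Start the operator that begins at position $x$ at time $x+\sum_{m:e_m\le x}z_m$. Suppose $j$ fits $m$. Its producer begins at a position below $s_m$, so it is delayed by at most $Z_{m-1}$. Its consumer is delayed by at least $Z_m$. Thus all three rules hold.

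Given a schedule, delete empty messages and start each operator as early as the deliveries permit. The worker now waits only at events. Record the starting position, the ending position and the waiting time of each message. This gives a regular plan with total stall at most $Z$.

If exactly the same tensors fit messages $m$ and $m+1$, merge them into $(s_m,e_{m+1},z_m+z_{m+1})$. This preserves regularity and loses no capacity. Each tensor enters and leaves the set of fitting tensors once, so at most $2N$ messages remain. ∎

To *pour* tensors into a plan, take them in index order and put each into the earliest unused capacity that it fits. Let $g(l,m)$ be the total size of the tensors that fit no message outside $l,\dots,m$. The following is the classical earliest-deadline criterion [12].

**Lemma 2 (Pouring).** *Suppose every tensor of positive size fits some message. The following are equivalent: (i) the plan serves the tensors; (ii) $c_l+\dots+c_m\ge g(l,m)$ for all $l\le m$; (iii) pouring succeeds.*

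*Proof.* Clearly (iii) implies (i), and (i) implies (ii). Suppose pouring first fails at tensor $k$. Let $m$ be the last message that $k$ fits, and let $l$ be least such that messages $l,\dots,m$ are all full. Then $k$ fits no message outside this range.

A tensor $j<k$ that uses the range does not fit message $l-1$, which is not full. It fits no message after $m$, because $d_j\le d_k$. Hence $g(l,m)>c_l+\dots+c_m$. ∎

## IV. Solution Approach

We proceed in three steps. The first finds structure in feasible plans, the second turns it into a dynamic program, and the third gives a faster method for layered jobs.

In Steps 1 and 2, penalties are integers and $\Delta\ge0$ is a unit of stall. A plan with total stall $Z$ and penalty $P$ has *cost at most $q$* if $P\le q$ and $Z\le(q-P)\Delta$. Such bounds add when plans are concatenated.

A plan is *admissible* if it is regular and $z_m=\theta_m\Delta$ for integers $\theta_m\ge0$, called *tokens*. We take $\theta_m=0$ when $\Delta=0$. An admissible plan has cost at most $q$ exactly when $P+\sum_m\theta_m\le q$. On a first reading, one may take fixed sizes and $\Delta=q=0$.

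*Step 1) The spine decomposition.* Message boundaries cannot always be moved to events. However, they can be moved until every exception lies in a block of messages that shares no tensor with the rest of the plan.

**Lemma 3 (Spine).** *Suppose an admissible plan within $[x,y]$ serves a set of tensors with given sizes, not all zero. Then some admissible plan within $[x,y]$ serves them with no more stall and has a subsequence of messages, its* spine*, such that:*

*(a) every message carries data, and no two messages occupy the same single point;*

*(b) the last message is in the spine, and every other spine message ends at an event;*

*(c) a tensor that fits a spine message is carried only by spine messages.*

*Proof.* Consider the admissible plans within $[x,y]$ that serve these sizes with no more stall. Choose one with the fewest messages and, subject to that, the most messages ending at events. Any such plan satisfies (a), since otherwise we could delete or merge messages.

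Call a range $[l,m]$ of messages *tight* if $c_l+\dots+c_m=g(l,m)$. Process $m=1,\dots,M-1$ in order, and do the following whenever $e_m$ is not an event.

Raising $e_m$ to the next event destroys no fit. By our choice of plan, the interval $[e_m,s_{m+1}]$ therefore contains no event. Raise $e_m$ to $s_{m+1}$. Then lower the common value $e_m=s_{m+1}$ continuously, stopping as soon as it is an event or some range $[l,m]$ is tight.

Only ranges ending at $m$ lose capacity, so by Lemma 2 the plan keeps serving the tensors. We retain $c_m\ge g(m,m)\ge0$. If $z_m=0$, this gives $e_m\ge s_m$. If $z_m>0$, message $m$ contains an event that $e_m$ has not passed. So the plan stays admissible.

By our choice of plan, $e_m$ cannot reach an event. We therefore stop at a tight range, and no fit has changed. Only $c_m$ and $c_{m+1}$ were altered, so tight ranges ending before $m$ remain tight. The plan is still extremal.

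After this sweep, every message $m<M$ ends at an event or is the last message of a tight range. The union of two adjacent tight ranges is tight, by Lemma 2 and the inequality $g(l,m')\ge g(l,m)+g(m+1,m')$.

Build the spine backwards, starting with message $M$. Given a spine message $m$, let $l\le m$ be least such that $[l,m-1]$ is tight or empty. If $l=1$, stop. Otherwise add message $l-1$ and continue from it. No tight range ends at $l-1$, so $e_{l-1}$ is an event. This proves (b).

The non-spine messages form tight ranges. All capacity in a tight range is used by tensors that fit nothing outside it. This proves (c). ∎

*Step 2) A dynamic program over frames.* A *frame* is an interval $F=[F^-,F^+]$ whose endpoints are events, possibly equal. Write $F\prec H$ if $F\ne H$ and $F^+\le H^-$. This is a strict partial order on $O(N^2)$ frames. For $F\prec H$, define
$$A(F,H)=\{j:F^-<a_j\le H^-\},\qquad K(F,H)=\{j\in A(F,H):d_j<H^+\}.$$
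If $F$ and $H$ are the smallest frames around two consecutive spine messages, the tensors of $K(F,H)$ must be sent between those messages. If $\bot$ and $\top$ are the one-point frames at the sentinels, then $K(\bot,\top)$ contains all tensors.

Fix an integer budget $Q$. For $F\prec H$, $0\le q\le Q$ and $0\le k\le N$, we compute two tables:

- $\tau(F,H,q)$ is a position by which $K(F,H)$ can be served, starting from $F^+$.
- $G_k(F,H,q)$ is an amount of capacity that can be left in a final message within $H$, after serving $K(F,H)$ and the tensors $j\le k$ of $A(F,H)$.

The recurrences below are their formal definitions. Empty maxima equal $-\infty$ and empty minima equal $+\infty$.

A *$k$-chain* from $F$ consists of frames $F=F_0\prec F_1\prec\dots\prec F_h$ and integers $q_i\ge0$ such that
$$\gamma_i:=G_k(F_{i-1},F_i,q_i)\ge0\qquad(i=1,\dots,h).$$
Its cost is $\sum_iq_i$.

The final message starts once $K(F,H)$ has been served:
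$$G_0(F,H,q)=\max_{\substack{0\le q'\le q\\ \tau(F,H,q')\le H^+}}\Big\{H^+-\max\{H^-,\tau(F,H,q')\}+(q-q')\Delta-\alpha\Big\}.\tag{1}$$

For $k\ge1$, set $G_k(F,H,q)=G_{k-1}(F,H,q)$ unless $k\in A(F,H)$ and $d_k\ge H^+$. In that remaining case, set
$$G_k(F,H,q)=\max\ \min\Big\{\gamma_h,\ \sum_{i\ge1:\,F_i^-\ge a_k}\gamma_i-g\Big\}.\tag{2}$$
The maximum is over all options $(g,\kappa)$ of tensor $k$ and all $(k-1)$-chains from $F$ to $F_h=H$ of cost at most $q-\kappa$.

To define $\tau$, let $k^*$ be the number of tensors with $d_j<H^+$. Let $\kappa_j^0$ be the least penalty for dropping $j$, or $\infty$ if $j$ cannot be dropped. Then
$$\tau(F,H,q)=\min\begin{cases}F^+,&h=0,\\ \max\{F_h^-,\ F_h^+-\gamma_h\},&h\ge1.\end{cases}\tag{3}$$
The minimum is over all $k^*$-chains from $F$ that have $h=0$ or $F_h^+<H^+$, and that satisfy
$$\sum_iq_i+\sum_{j\in K(F,H):\,a_j>F_h^-}\kappa_j^0\le q .$$

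> **Algorithm 1: Spine Dynamic Program.**
>
> 1. For each event $u$ in increasing order, over all $F\prec H$ with $H^+=u$ and all $q\le Q$:
>    - compute $\tau$ by (3), and then $G_0$ by (1);
>    - compute $G_1,\dots,G_N$ in this order.
> 2. Find the least $q\le Q$ with $\tau(\bot,\top,q)<\infty$ and return its plan. If there is no such $q$, report failure.

This order is valid. Equation (3) uses only frames ending before $H^+$, and (2) uses only $G_{k-1}$ on frames ending no later than $H^+$.

*Step 3) A faster search for layered jobs.* For a data-parallel job and $D\ge0$,
$$Z^*\le D\iff\text{the windows }[a_j,d_j+D]\text{ can be served with no stall.}\tag{4}$$
Indeed, in a schedule of length at most $C+D$, tensor $j$ is produced no earlier than time $a_j$ and consumed no later than time $d_j+D$. Conversely, a single pause of length $D$ at position $\max_ja_j$ realizes exactly these times.

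For a layered job with fixed sizes, these windows are nested, and we can grow a plan outwards from $[0,D]$. Let $R_\lambda=\sum_{j<\lambda}g_j$ for $1\le\lambda\le N+1$. A state $(i,j,m)$ represents $m$ messages that tile $[a_i,d_j+D]$. Define
$$X(i,j,m)=d_j+D-a_i-m\alpha,\qquad \lambda(i,j,m)=\max\{\lambda:R_\lambda\le X(i,j,m)\}.$$

> **Algorithm 2: Inside-Out Search for Target $D$.**
>
> Run a breadth-first search from $(1,1,1)$, recording each pair $(i,j)$ only when first reached. At state $(i,j,m)$:
>
> 1. If $X(i,j,m)<0$, make no move. Otherwise let $\lambda=\lambda(i,j,m)$.
> 2. If $\lambda=N+1$, accept.
> 3. Generate $(\lambda,j,m+1)$ if $\lambda>i$, and $(i,\lambda,m+1)$ if $\lambda>j$.

### A. Performance Analysis

We first show that the table values can be realized, and then that no admissible plan is missed.

**Lemma 4 (Soundness).**

*(i) If $G_k(F,H,q)\ge0$, a plan within $[F^+,H^+]$ of cost at most $q$ serves $K(F,H)$ and all $j\le k$ in $A(F,H)$. Its last message starts at or after $H^-$, ends at $H^+$, and has unused capacity at least $G_k(F,H,q)$.*

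*(ii) If $\tau(F,H,q)<\infty$, a plan within $[F^+,\tau(F,H,q)]$ of cost at most $q$ serves $K(F,H)$.*

*Proof.* We use induction in the order of computation.

For (1), take the plan for $\tau(F,H,q')$. Append a message from $\max\{H^-,\tau(F,H,q')\}$ to $H^+$ with stall $(q-q')\Delta$. When $G_k$ is copied from $G_{k-1}$, the set to be served does not change.

For (2), concatenate the $h$ plans of the chain. The sets $A(F_{i-1},F_i)$ partition $A(F,H)$, so all $j<k$ in $A(F,H)$ are served. These include $K(F,H)$, because $d_k\ge H^+$. Tensor $k$ fits the last message of piece $i$ whenever $F_i^-\ge a_k$, and this includes $i=h$. Put tensor $k$ into these messages from left to right. The final message retains at least the capacity in (2).

For (3), drop the tensors of $K(F,H)$ with $a_j>F_h^-$. If $h=0$, the empty plan suffices. Otherwise the concatenated plans serve the rest of $K(F,H)$, and we discard all other tensors. It remains to make the plan end by $x=\max\{F_h^-,F_h^+-\gamma_h\}$.

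Let $\eta=F_h^+-x\le\gamma_h$. Replace each message endpoint $y$ by $\min\{y,x\}$, and add the length that a message loses to its stall. Capacities are unchanged. Fits are preserved, since every remaining tensor has $a_j\le F_h^-\le x$. The total stall grows by at most $\eta$.

The last message now has stall at least $\eta$. Either it lost length $\eta$, or it has length zero and so has stall at least its capacity, which is at least $\gamma_h$. Reduce its stall by $\eta$. This removes only unused capacity and restores the cost bound. ∎

**Lemma 5 (Completeness).** *Let $F\prec H$ and $y\ge F^+$, and suppose no event lies in $(H^-,y]$. If an admissible plan within $[F^+,y]$ of cost at most $q\le Q$ serves $K(F,H)$, then $\tau(F,H,q)\le y$.*

*Proof.* We use induction on $H^+$. Write $K=K(F,H)$ and fix the options used by the plan. If all sizes are zero, take $h=0$ in (3). Otherwise apply Lemma 3.

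*Frames of the spine.* Let the spine messages occupy $[s^t,e^t]$ for $t=1,\dots,n$. Let $F_t$ be the smallest frame containing $[s^t,e^t]$, and put $F_0=F$. A tensor fits spine message $t$ exactly when its window contains $F_t$.

Every spine message carries a tensor of $K$, so $F^-<F_t^-$ and $F_t^+<H^+$. The assumption on $y$ gives $F_t^-\le H^-$. Properties (a) and (b) now give $F_0\prec F_1\prec\dots\prec F_n$.

*Removing the subproblems.* Partition $K$ into the sets $K_t=K(F_{t-1},F_t)$, the set $K_\infty=\{j\in K:a_j>F_n^-\}$, and the remainder $K'$.

- Tensors of $K_\infty$ fit no message, so they have size zero.
- Each tensor of $K'$ lies in some $A(F_{t-1},F_t)\setminus K_t$, so it fits spine message $t$. By (c), the spine alone serves $K'$.
- Tensors of $K_t$ fit only messages strictly between spine messages $t-1$ and $t$ (before the first one, if $t=1$). These messages lie within $[F_{t-1}^+,s^t]$.

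Let $q_t'$ be the penalties of $K_t$ plus the tokens of those intermediate messages. Let $q_t$ be $q_t'$ plus the tokens of spine message $t$. No event lies in $(F_t^-,s^t]$, so induction gives $\tau(F_{t-1},F_t,q_t')\le s^t$.

Pour $K'$ into the spine, which succeeds by Lemma 2. Let $\ell_k(t)$ be the unused capacity of spine message $t$ after the tensors $j\le k$ are poured, plus $F_t^+-e^t$. The added term is zero for $t<n$. By (1),
$$G_0(F_{t-1},F_t,q_t)\ge\ell_0(t).\tag{5}$$

*Breaks.* Call $t\in\{0,\dots,n\}$ a *$k$-break* if no tensor $j\le k$ of $K'$ with $a_j\le F_t^-$ is poured into a spine message after $t$. Both $0$ and $n$ are $k$-breaks, and every $k$-break is a $(k-1)$-break.

If $t$ is not a $k$-break, then $\ell_k(t)=0$. Indeed, the offending tensor fits message $t$ and moved on only because that message was full.

For consecutive $k$-breaks $t<t'$, let $q^k_{t,t'}$ be $q_{t+1}+\dots+q_{t'}$ plus the penalties of the tensors $j\le k$ in $K'\cap A(F_t,F_{t'})$. With $k^*$ as in (3), we claim that
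$$G_k(F_t,F_{t'},q^k_{t,t'})\ge\ell_k(t')\qquad(0\le k\le k^*).\tag{6}$$
We prove (6) by induction on $k$.

*Case 1: $k=0$ or $d_k<F_{t'}^+$.* No tensor $j\le k$ fits spine message $t'$ or a later one. Hence $t'-1$ is a $k$-break, and $t=t'-1$. Moreover $q^k_{t,t'}=q_{t'}$, $\ell_k(t')=\ell_0(t')$, and $G_k=G_0$ on this pair of frames. So (5) gives (6).

*Case 2: $d_k\ge F_{t'}^+$ and $k\notin A(F_t,F_{t'})$.* If $a_k\le F_t^-$, tensor $k$ is poured into no message after $t$. Otherwise $a_k>F_{t'}^-$. Either way, it uses none of the messages $t+1,\dots,t'$ and destroys no break between $t$ and $t'$. So $t$ and $t'$ are consecutive $(k-1)$-breaks, and both sides of (6) are the same as for $k-1$.

*Case 3: $d_k\ge F_{t'}^+$ and $k\in A(F_t,F_{t'})$.* Since $k\le k^*$ and $F_{t'}^-\le H^-$, tensor $k$ belongs to $K$. It fits spine message $t'$, so it belongs to $K'$. It is poured entirely into messages $t+1,\dots,t'$.

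Let $t=t_0<\dots<t_h=t'$ be the $(k-1)$-breaks in this range. By induction, their frames form a $(k-1)$-chain with $\gamma_i\ge\ell_{k-1}(t_i)\ge0$. Its cost is $q^k_{t,t'}$ minus the penalty of $k$. The other spine messages in the range were already full, so $k$ uses only messages $t_i$ with $F_{t_i}^-\ge a_k$. Therefore
$$\ell_k(t')\le\gamma_h,\qquad \ell_k(t')+g_k\le\sum_{i:\,F_{t_i}^-\ge a_k}\gamma_i ,$$
and (2) gives (6).

*Conclusion.* By (6), the $k^*$-breaks form a $k^*$-chain from $F$ to $F_n$. Its cost plus the penalties of $K_\infty$ is at most $q$, and its last value is at least $F_n^+-e^n$. Thus (3) gives $\tau(F,H,q)\le e^n\le y$. ∎

**Theorem 6 (Hiding All Communication).** *For any job with integer penalties and any $\Delta\ge0$, Algorithm 1 uses $O(\bar NN^6(Q+1)^2)$ arithmetic operations on numbers of polynomial length. If an admissible plan of cost at most $q\le Q$ serves all tensors, it returns a plan of cost at most $q$ that serves them. In particular:*

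*(i) with fixed sizes, $O(N^7)$ operations decide whether $Z^*=0$ and, if so, find such a schedule;*

*(ii) with menus, it finds a schedule of least penalty among those with zero exposed time, provided that this penalty is at most $Q$.*

*Proof.* Apply Lemmas 4 and 5 with $F=\bot$, $H=\top$ and $y=\top^-$. Statements (i) and (ii) then follow from Lemma 1 with $\Delta=0$, and with $Q=0$ for (i).

To avoid enumerating chains, keep two auxiliary values for each $(k,F,J,q)$:

- the largest $\sum_{i:F_i^-\ge a_k}\gamma_i$ over $(k-1)$-chains from $F$ to $J$ of cost at most $q$;
- the largest $\gamma_h$ over $k$-chains from $F$ to $J$ of cost at most $q$.

There are $O(N^5(Q+1))$ such values. Each follows from earlier ones in the order $\prec$ by trying the $O(N^2(Q+1))$ choices of $(F_{h-1},q_h)$.

Once the option and $(F_{h-1},q_h)$ are fixed, the expression in (2) is nondecreasing in the sum over the preceding chain. So the first auxiliary value evaluates (2). The second evaluates (3) by trying each $F_h$. This gives the stated bound.

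Every stored finite value is a sum of inputs with integer coefficients. Its magnitude is at most a constant times the sum of $Q\Delta$ and the input magnitudes, so it has polynomial length. Plans are recovered by back-pointers as in Lemma 4. Each plan recovered for an entry of $\tau$ is reduced to at most $2N$ messages as in Lemma 1 and stored for reuse. ∎

For example, give every tensor the option of being dropped at unit penalty. Then $O(N^9)$ operations maximize the number of splittable jobs that meet their deadlines on a serial-batching machine with unbounded batches.

The next two theorems need a bound on the optimum. Scale the data to integers, and let $\mathrm{OPT}$ be the minimum of $Z+P$. Fix the options, the number $M\le2N$ of messages, and the tensors allowed in each message. What remains is a linear program with $O(N^2)$ nonnegative variables and coefficients in $\{0,\pm1\}$. By Lemma 1 and Cramer's rule, the optimum is attained, and
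$$\mathrm{OPT}\text{ is a rational number with denominator at most }\Gamma=2^{\mathrm{poly}(N)}.\tag{7}$$
Sending each tensor separately while the worker waits shows that $\mathrm{OPT}\le\Lambda$, where $\Lambda$ is $N\alpha$ plus all sizes and penalties in the input.

**Theorem 7 (Optimal Data-Parallel Schedule).** *For a data-parallel job with fixed sizes, a schedule of minimum iteration time can be computed in polynomial time.*

*Proof.* By (4), Theorem 6(i) decides whether $Z^*\le D$. Binary search in $[0,\Lambda]$ locates $Z^*$ in an interval shorter than $1/(2\Gamma^2)$. By (7), $Z^*$ is the only rational in this interval with denominator at most $\Gamma$, and continued fractions recover it. A last call with $D=Z^*$ gives the schedule. ∎

**Theorem 8 (FPTAS for Exposed Time).** *For any job and $\epsilon\in(0,1)$, a schedule with $Z+P\le(1+\epsilon)\mathrm{OPT}$ can be computed in time polynomial in the input length and $1/\epsilon$. With fixed sizes, this means $Z\le(1+\epsilon)Z^*$.*

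*Proof.* Theorem 6 with $\Delta=Q=0$ handles $\mathrm{OPT}=0$. Otherwise $1/\Gamma\le\mathrm{OPT}\le\Lambda$. Among polynomially many powers of two, one satisfies
$$\frac{\epsilon\,\mathrm{OPT}}{6N}<\Delta\le\frac{\epsilon\,\mathrm{OPT}}{3N}.$$
For each candidate $\Delta$, replace every penalty $\kappa$ by $\lceil\kappa/\Delta\rceil$ and run Algorithm 1 with $Q=\lceil6N/\epsilon\rceil+3N$. Keep the best result.

For the correct $\Delta$, take an optimal regular plan with at most $2N$ messages, and round its stalls up to multiples of $\Delta$. The result is admissible. At most $3N$ numbers were rounded, so it has cost at most some integer $q\le\mathrm{OPT}/\Delta+3N\le Q$. Under the original penalties, the returned plan therefore satisfies
$$Z+P\le q\Delta\le\mathrm{OPT}+3N\Delta\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

**Theorem 9 (Layered DNNs).** *For a layered job with fixed sizes, Algorithm 2 decides whether $Z^*\le D$ in $O(N^2\log N)$ operations. With integer data, $O(\log(2+\alpha+\sum_jg_j))$ calls find an optimal schedule. It has at most $2N-1$ messages, each carrying a contiguous part of the gradient vector listed in layer order.*

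*Proof.* Consider an accepting path. We show that at each of its states, the messages so far carry a prefix of the gradient vector of length at least $\min\{X,R_{N+1}\}$. Initially, the message $[0,D]$ does so.

At any state, all unsent data belongs to layers $\lambda$ and higher. A move adds the interval $[a_\lambda,a_i]$ or $[d_j+D,d_\lambda+D]$, which all these layers fit. Fill it with the next part of the vector. If it is shorter than $\alpha$, omit it, since $X$ then decreases. This proves $Z^*\le D$. Each move increases $i+j$, so there are at most $2N-1$ messages.

Conversely, take a plan as in (4) with no empty message. The *level* of a message is the lowest layer that fits it. Sort the messages by level, so that $1=\lambda_1\le\dots\le\lambda_M$, and put $\lambda_{M+1}=N+1$.

Among the first $m$ messages in this order, let $i_m$ be the highest level of a message sent before message 1. Let $j_m$ be the highest level of one sent after it. Use the value 1 if there is none. These $m$ messages lie within $[a_{i_m},d_{j_m}+D]$ and carry all layers below $\lambda_{m+1}$. Hence
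$$X(i_m,j_m,m)\ge R_{\lambda_{m+1}} .$$

We claim that for every $m$, unless it accepts earlier, the search records a state $(i,j,m')$ with $i\ge i_m$, $j\ge j_m$ and $m'\le m$. This holds for $m=1$. Such a state has $\lambda\ge\lambda_{m+1}$. Suppose message $m+1$ is sent before message 1; the other case is symmetric. Either $i\ge\lambda_{m+1}$ already, or the pair $(\lambda,j)$ is recorded with count at most $m'+1$. This proves the claim. At $m=M$ the search accepts.

There are at most $N^2$ pairs, and each $\lambda$ is found by binary search. With integer data, the algorithm behaves identically on $D$ and $\lfloor D\rfloor$. So $Z^*$ is an integer, and it is at most $\alpha+\sum_jg_j$. Binary search on $D$ finds it. ∎

### B. Hardness

**Theorem 10 (Limits of Exact Optimization).** *With fixed sizes, minimizing exposed time is NP-hard (i) for general jobs, and (ii) for layered jobs if slicing is forbidden or if fusion is forbidden.*

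*Proof.* We reduce from PARTITION. Given positive integers $v_1,\dots,v_n$ with sum $2V$, the question is whether some set $S$ has $v(S):=\sum_{i\in S}v_i=V$. We may assume that $V$ is an integer.

(i) Let $\alpha=6V$ and divide $[0,6n\alpha]$ into $n$ segments of length $6\alpha$. Segment $i$ has three tensors, with windows given relative to its left end:

| Tensor | Window | Size |
|---|---|---|
| early | $[0,\,2\alpha]$ | $\alpha$ |
| middle | $[0,\,3\alpha+v_i]$ | $v_i$ |
| late | $[3\alpha-v_i,\,6\alpha]$ | $\alpha$ |

One further background tensor has window $[0,6n\alpha]$ and size $n\alpha$. We show that $Z^*\le V$ exactly when a partition exists.

Suppose $v(S)=V$.

- For $i\in S$, use the message $[0,2\alpha]$ with stall $v_i$, and the message $[3\alpha-v_i,6\alpha]$. The unused capacity is $\alpha+v_i$.
- For $i\notin S$, use $[0,2\alpha]$, $[2\alpha,3\alpha+v_i]$ and $[3\alpha+v_i,6\alpha]$ with no stall. The unused capacity is $\alpha-v_i$.

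The unused capacities sum to $n\alpha$ and hold the background tensor. The total stall is $V$.

Conversely, take a plan with stall $Z\le V$ and no empty message. Every message has length at least $\alpha-V=5V>2v_i$. So no message is contained in two segments, and the middle and late tensors of a segment never share a message.

Each segment contains at least two messages. Let $S$ index the segments that contain exactly two. In such a segment, the first message has length at most $2\alpha$ and carries all of the early and middle tensors. Its stall is thus at least $v_i$, and so $Z\ge v(S)$.

In these segments, no message covers any part of $(2\alpha,3\alpha-v_i)$. The total capacity is therefore at most
$$6n\alpha-\sum_{i\in S}(\alpha-v_i)+Z-(3n-|S|)\alpha=3n\alpha+v(S)+Z .$$
The total size is $3n\alpha+2V$, so $Z\ge2V-v(S)$. Together with $v(S)\le Z\le V$, this forces $v(S)=V$.

(ii) Let $\alpha=1$, $g_1=1$, $b_1=f_1=2nV$, and $g_{i+1}=2nv_i-1$ for $i=1,\dots,n$. All other BP and FP times equal $1/(4n)$. We ask whether exposed time $D=2$ is attainable. The argument for (4) applies under either restriction.

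Layer 1 fills $[0,2]$. The other layers must use the two remaining side intervals, each shorter than $2nV+1/2$. Given a partition, send each layer whole in its own message, with one part on each side. This respects both restrictions.

Conversely, without fusion, slicing even one layer would require total time at least $4nV+1$, which is unavailable. So under either restriction no layer is sliced. A side that carries the set $S$ needs time at least $2nv(S)-n$, which forces $v(S)\le V$. This holds on both sides, so they form a partition. ∎

### C. Application to Resource Scheduling

In [1], an admitted job $i$ reserves $v_i^r$ units of each resource $r$, whose capacity is $C^r$. The job selects $w$ workers and $p$ PSs within its reservation. It earns a nonnegative, non-increasing utility of its completion time, which is its number of iterations times its iteration time. We now let it choose its communication schedule as well.

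**Corollary 11 (Joint Scheduling).** *Suppose the jobs are data-parallel with fixed sizes, and each has its own channel. Suppose each job's feasible pairs $(w,p)$ are listed with their operator times, sizes and startup times, and utilities are computable in polynomial time. For a fixed number of resource types and fixed $\epsilon>0$, one can choose admissions, pairs and schedules in polynomial time with total utility at least $1-\epsilon$ times the optimum.*

*Proof.* We use the decomposition of [1]. A job's reservation depends on neither its pair nor its schedule. Theorem 7, applied to each pair, therefore gives the best utility $u_i$ of job $i$. It remains to maximize $\sum_iu_ix_i$ subject to $\sum_iv_i^rx_i\le C^r$ for all $r$, with $x_i\in\{0,1\}$. For a fixed number of constraints and fixed $\epsilon$, Frieze and Clarke [21] give a polynomial-time $(1-\epsilon)$-approximation for this knapsack problem. ∎

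## V. Numerical Example

A constructed instance shows that both slicing and fusion can be needed. Let $\alpha=1$ and take a layered job with 202 layers:

- layer 1 has $g_1=1$ and $b_1=f_1=101$;
- layer 2 has $g_2=199$ and $b_2=f_2=1$;
- each of the other 200 layers has $g_j=b_j=f_j=1/200$.

Here $C=206$, and layer 1 forces $Z^*\ge2$. With $D=2$, send layer 1 in $[0,2]$ and divide all other data between $[-101,0]$ and $[2,103]$. Thus $Z^*=2$.

Without slicing, layer 2 needs a message of length at least 200. Whether this message precedes, contains or follows layer 1, we get $D\ge101$. Without fusion, the channel must carry 202 startups and 201 units of data.

| Schedules allowed | Iteration time |
|---|---|
| One message after BP | 408 |
| Any slicing and order, no fusion | at least 403 |
| Any fusion and order, no slicing | at least 307 |
| Unrestricted | 208 |

## VI. Conclusions

On one channel with affine message times and a fixed operator order, the fastest data-parallel iteration over all slicings, fusions and orders can be found in polynomial time. For arbitrary dependencies, complete overlap can be decided in polynomial time, while minimizing exposed time is NP-hard and has an FPTAS.

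The $O(N^7)$ algorithm settles a complexity question, and we have not evaluated either algorithm on a cluster. Our results do not cover several channels, pushes and pulls that are packaged independently, non-affine message times, or the choice of operator order. These are natural next problems.
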